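\documentclass{elsarticle}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\def\mconc{$M^{\natural}$-concave}
\def\mconcy{$M^{\natural}$-concavity}
\DeclareMathOperator{\inv}{inv}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}
\begin{frontmatter}
\title{Demand-Flow of Gross-Substitute Agents and Sums of Hermitian Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Segal-Halevi, Hassidim and Aumann (2016) showed that, barring ties, a quasi-linear agent with a gross-substitute (GS) valuation responds to a price-change by moving towards items with a smaller price-increase. We determine by how much smaller it can be. Two bundles and two price-vectors define four sequences: the price-increases of the items given up, those of the items taken, and the agent's marginal losses from swapping items at the old and at the new prices. We prove that the quadruples produced by GS agents are exactly the spectra of four Hermitian matrices of which the first is the sum of the other three. This gives lower bounds on the downward flow, and a tight bound on the upward flow when the agent optimizes only approximately. We also prove that, with $m$ items, downward flow from all real base prices along $\lceil\log_3 m\rceil+1$ fixed directions already implies GS, and that this number is optimal to within one.
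\end{abstract}
\end{frontmatter}

\section{Introduction}
When indivisible items are traded for money, much depends on how a buyer reacts to a change in prices. The \emph{gross-substitute (GS)} condition of Kelso and Crawford \cite{KC} says that raising some prices never makes the buyer give up an item whose price stayed put. It guarantees that a price-equilibrium exists, and it cannot be relaxed while keeping this guarantee \cite{GS}.

Segal-Halevi, Hassidim and Aumann \cite{SHA} asked what GS implies when all prices move at once. Place each item $x$ at a height equal to its price-increase $\Delta_x$. Their theorem says that an agent who abandons an item at height at most $0$ discovers a lower item, and an agent who discovers an item at height at least $0$ abandons a higher one (ties need care; see Remark \ref{rem:ties}). This gives the direction of the flow. It does not say how far the demand descends, how the descent is related to the agent's utility, or what happens if the agent makes small mistakes.

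We answer these questions with a single identity. Suppose the agent replaces $k$ items by $k$ others, where null items at height $0$ make up any difference in number. Let $a$ list the heights of the items given up and $b$ the heights of the items taken. At the old prices, force the agent to make $1,2,\dots,k$ of the swaps, each time in the best possible way, and let $\alpha$ list the marginal losses. At the new prices, force the agent to undo $1,2,\dots,k$ swaps, and let $\beta$ list the marginal losses. Our main result (Theorem \ref{thm:main}) is:
\begin{center}
\textbf{For a GS agent there are Hermitian matrices with spectra $a,b,\alpha,\beta$ such that}\\[2pt]
$H_a=H_b+H_\alpha+H_\beta$.
\end{center}
If both bundles are optimal, then $H_\alpha$ and $H_\beta$ are positive semidefinite. Downward flow is then the familiar fact that adding such matrices raises every eigenvalue. Every other inequality on eigenvalues of sums becomes a law of demand too, and these inequalities are completely known thanks to the solution of Horn's problem \cite{Kly,KT99,Ful}. Conversely, every quadruple allowed by the identity is produced by some GS agent at suitable prices (Theorem \ref{thm:tight}), so nothing more can be said about the four sequences.

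\begin{example}\label{exm:firm}
A firm has two jobs, each of which can use one machine, so its valuation is an assignment valuation and hence GS. The values and prices are:
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline & $x_1$ & $x_2$ & $y_1$ & $y_2$\\
\hline Value in job 1 & 20 & 0 & 19 & 17\\
\hline Value in job 2 & 0 & 20 & 17 & 11\\
\hline Old price & 10 & 10 & 10 & 10\\
\hline New price & 14 & 17 & 10 & 10\\
\hline
\end{tabular}
\end{center}
The demand moves from $\{x_1,x_2\}$ to $\{y_1,y_2\}$, so $a=(4,7)$ and $b=(0,0)$. The best pairs with $0,1,2$ of the $y$-machines have net-utilities $20,19,14$ at the old prices and $9,13,14$ at the new prices. Hence $\alpha=(1,5)$ and $\beta=(1,4)$. Adding $\alpha$ and $\beta$ entry by entry, in either order, does not give $a$. However, the matrices
\[
\begin{pmatrix}1&0\\0&5\end{pmatrix}
\quad\text{and}\quad
\frac12\begin{pmatrix}7&\sqrt5\\ \sqrt5&3\end{pmatrix}
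\]
have spectra $\alpha$ and $\beta$, and their sum has spectrum $a$. For these $b,\alpha,\beta$, our theorems show that GS allows exactly the sequences $a=(\theta,11-\theta)$ with $2\le\theta\le5$. In particular $(1,10)$ and $(5.5,5.5)$ are impossible, although both describe downward flows. \qed
\end{example}

We also sharpen the opposite implication, from downward flow to GS. The definition of GS, in effect, moves prices along the $m$ coordinate directions. Theorem \ref{thm:few} shows that $\lceil\log_3m\rceil+1$ directions suffice, if all real base prices are allowed, and that $\lceil\log_3m\rceil$ are needed.

Some refinements of \cite{SHA} follow from known work. Baldwin and Klemperer \cite{BK} show that GS demand generically changes by adding, dropping or swapping one item. Applying this along a segment of prices pairs the items given up with lower items taken, and D\"utting et al.\ \cite{DEFK} use such monotonicity to count the changes of demand along a line. We therefore do not claim this ordinal pairing, for exactly optimal bundles, as new. Murota \cite{Mur18} proved the conjecture that closes \cite{SHA}. None of these works characterizes the joint range of the heights and the losses.

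Our proof uses the \emph{hives} of Knutson and Tao \cite{KT99,KT01}, whose link to discrete concavity is known \cite{DK,Bra}. Hives have been built from matrices and lattices over valued fields by Speyer \cite{Spe}, Kamnitzer \cite{Kam}, and Appleby and Whitehead \cite{AW}, and from planar networks by Alekseev, Podkopaeva and Szenes \cite{APS}. Lemma \ref{lem:oneside} adapts this idea to arbitrary GS valuations, which need not come from a matrix or a network.

\section{Model and Notation}\label{sec:model}
One agent faces a set $M$ of $m$ indivisible items and has a weakly increasing valuation $u:2^M\to\mathbb R$. A price-vector is any $p\in\mathbb R^M$. For a vector $c$ we write $c(X):=\sum_{x\in X}c_x$. The net-utility is $u_p(X):=u(X)-p(X)$, and a \textbf{$p$-demand} is a bundle that maximizes it. For old prices $p$ and new prices $q$, put $\Delta:=q-p$. We abbreviate $X\cup\{x\}$ and $X\setminus\{x\}$ to $X+x$ and $X-x$.

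\begin{definition}[\cite{KC}]
The valuation is \textbf{GS} if, whenever $q\ge p$ and $P$ is a $p$-demand, some $q$-demand contains $\{x\in P:\Delta_x=0\}$.
\end{definition}

\begin{definition}[\cite{SHA}]\label{def:ddf}
An item is \textbf{abandoned} if it lies in some $p$-demand and in no $q$-demand, and \textbf{discovered} if it lies in some $q$-demand and in no $p$-demand. The \textbf{downward-demand-flow (DDF)} conditions for $(p,q)$ are:

(a) for every abandoned $x$ with $\Delta_x\le0$ there is a discovered $y$ with $\Delta_y<\Delta_x$;

(b) for every discovered $x$ with $\Delta_x\ge0$ there is an abandoned $y$ with $\Delta_y>\Delta_x$.
\end{definition}

\begin{remark}\label{rem:ties}
Theorem 1 of \cite{SHA} asserts these conditions for a GS agent and all $(p,q)$, but they can fail under ties. Take two items $x,y$, let every nonempty bundle be worth $2$, and let $p=(1,1)$ and $q=(1,0)$. Then $x$ is abandoned, $\Delta_x=0$, and nothing is discovered. Corollary \ref{cor:ddf} gives a corrected statement. Theorem \ref{thm:main} needs no assumption on ties.
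\end{remark}

Fix two different bundles $P,Q$, not necessarily demands, and let $k:=\max(|P\setminus Q|,|Q\setminus P|)$. Let $A$ and $B$ be the sets $P\setminus Q$ and $Q\setminus P$, after the smaller one has been filled up to size $k$ with distinct \textbf{null items}. A null item lies outside $M$ and always has price $0$. Every $k$-subset $Z\subseteq A\cup B$ defines an \textbf{intermediate bundle}
\[
[Z]:=(P\cap Q)\cup(Z\cap M),
\]
so that $[A]=P$ and $[B]=Q$. The \textbf{level} of $Z$ is $|Z\cap B|$, the number of swaps made. One of $A,B$ has no null items, so the level is determined by the bundle $[Z]$.

\begin{definition}\label{def:profile}
Let $W_p(s)$ be the maximum of $u_p$ over the intermediate bundles of level $s$. The \textbf{flow-profile} of $(P,Q,p,q)$ is the quadruple $(a,b,\alpha,\beta)$ in which $a_1\le\dots\le a_k$ are the price-increases on $A$, $b_1\le\dots\le b_k$ are the price-increases on $B$, and
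\[
\alpha_s:=W_p(s-1)-W_p(s),\qquad \beta_s:=W_q(k-s+1)-W_q(k-s)\qquad(1\le s\le k).
\]
\end{definition}

The \textbf{spectrum} of a Hermitian matrix is the list of its eigenvalues, with multiplicity, in weakly \emph{increasing} order. For a list $\lambda$ put $\lambda^*:=(-\lambda_k,\dots,-\lambda_1)$; if $H$ has spectrum $\lambda$ then $-H$ has spectrum $\lambda^*$. We call $(\lambda,\mu;\nu)$ a \textbf{Horn triple} if these lists are the spectra of two Hermitian matrices and of their sum.

\begin{definition}
A quadruple $(a,b,\alpha,\beta)$ is \textbf{spectral} if there are $k\times k$ Hermitian matrices with these spectra such that $H_a=H_b+H_\alpha+H_\beta$. A valuation has the \textbf{spectral-demand-flow (SDF)} property if its flow-profile is spectral for all bundles $P\neq Q$ and all price-vectors $p,q$.
\end{definition}

\section{$M^\natural$-concavity and Valuated Matroids}
A function $u:2^M\to\mathbb R\cup\{-\infty\}$, not identically $-\infty$, is \emph{\mconc} if for all $X,Y$ and $x\in X\setminus Y$, either $u(X-x)+u(Y+x)\ge u(X)+u(Y)$, or some $y\in Y\setminus X$ satisfies
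\begin{equation}\label{eq:exc}
u(X-x+y)+u(Y+x-y)\ge u(X)+u(Y).
\end{equation}
A valuation is GS if and only if it is \mconc{} \cite{FY}. Adding a constant or an additive function clearly preserves \mconcy. We use the following standard facts.

\begin{lemma}[\cite{MS}; {\cite[Chapter 6]{Mur03}}]\label{lem:standard}
Let $u$ be \mconc.

(a) If $|X|\le|Y|$ and $x\in X\setminus Y$, then some $y\in Y\setminus X$ satisfies \eqref{eq:exc}.

(b) If $|X|<|Y|$, then some $y\in Y\setminus X$ satisfies $u(X+y)+u(Y-y)\ge u(X)+u(Y)$.

(c) For $N\subseteq M$, the function $X\mapsto\max_{T\subseteq N}u(X\cup T)$ on subsets of $M\setminus N$ is \mconc.

(d) For $L\ge0$, the function $X\mapsto\max_Y\,(u(Y)-L|X\triangle Y|)$ is \mconc.
\end{lemma}
\noindent
Part (c) is closure under projection. Part (d) is closure under convolution, here with the separable concave function $-L\|\cdot\|_1$, followed by restriction to $\{0,1\}^M$.

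\begin{definition}[\cite{DW}]
A \textbf{valuated matroid} of rank $k$ is a function $\omega$ from the $k$-subsets of a finite set to $\mathbb R\cup\{-\infty\}$, not identically $-\infty$, with the following exchange property. For all $Z,Z'$ of finite value and all $z\in Z\setminus Z'$, there is $z'\in Z'\setminus Z$ with
\[
\omega(Z-z+z')+\omega(Z'+z-z')\ge\omega(Z)+\omega(Z').
\]
\end{definition}

\begin{lemma}\label{lem:lift}
If $u$ is GS, then $\omega_p(Z):=u_p([Z])$ is a real-valued valuated matroid of rank $k$ on $A\cup B$.
\end{lemma}
\begin{proof}
Let $z\in Z\setminus Z'$, $X:=[Z]$ and $Y:=[Z']$. Suppose first that $z\in M$. If $|X|\le|Y|$, apply Lemma \ref{lem:standard}(a) to $u_p$. If $|X|>|Y|$, then $Z'\setminus Z$ contains a null item, so both alternatives in the definition of \mconcy{} give a valid exchange.

Suppose now that $z$ is null. If $Z'\setminus Z$ contains a null item, exchange the two. Otherwise $Z$ has more null items than $Z'$, so $|X|<|Y|$ and Lemma \ref{lem:standard}(b) applies.
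\end{proof}

Let $\omega$ be any valuated matroid of rank $k$ on $A\cup B$ with $\omega(A)$ and $\omega(B)$ finite, and let $W(s)$ be its maximum on level $s$. Repeated exchange with $B$, starting from $A$, shows that every $W(s)$ is finite. Define the \textbf{loss sequence}
\[
\sigma_{AB}(\omega):=\big(W(s-1)-W(s)\big)_{s=1}^k .
\]
Interchanging $A$ and $B$ reverses the levels, so $\sigma_{BA}(\omega)=\sigma_{AB}(\omega)^*$. Adding a constant to $\omega$ changes neither sequence. In this notation, $\alpha=\sigma_{AB}(\omega_p)$ and $\beta=\sigma_{BA}(\omega_q)$.

\section{Hive Arrangement of Maximizing Bundles}
The proof in \cite{SHA} compares the best bundles of different sizes. We divide the items into three classes and compare the best bundles with prescribed numbers of items from each class. Their values fill a triangle. Let $T_k:=\{n\in\mathbb Z_{\ge0}^3:n_1+n_2+n_3=k\}$, and let $e_1,e_2,e_3$ be the unit vectors.

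\begin{definition}
A \textbf{hive} is a function $h:T_k\to\mathbb R$ such that, for all $n\in T_{k-2}$ and $\{i,j,l\}=\{1,2,3\}$,
\begin{equation}\label{eq:rhombus}
h(n+2e_i)+h(n+e_j+e_l)\le h(n+e_i+e_j)+h(n+e_i+e_l).
\end{equation}
We denote by $\partial_{ij}h$ the list of the $k$ successive decrements of $h$ along the side from $ke_i$ to $ke_j$.
\end{definition}

Adding \eqref{eq:rhombus} to the same inequality with $i,j$ interchanged shows that $\partial_{ij}h$ is weakly increasing. The next lemma is usually stated for increments; negating the matrices gives our form.

\begin{lemma}[Knutson and Tao \cite{KT99,KT01}; see also \cite{Spe}]\label{lem:KT}
If $h$ is a hive, then $(\partial_{12}h,\partial_{23}h;\partial_{13}h)$ is a Horn triple.
\end{lemma}

The following is a case of the aggregation theorem for $M$-concave functions \cite[Chapter 6]{Mur03}. We include its short proof.

\begin{lemma}\label{lem:hive}
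Let $\omega$ be a valuated matroid of rank $k$ on a disjoint union $E_1\cup E_2\cup E_3$. Call $(|Z\cap E_1|,|Z\cap E_2|,|Z\cap E_3|)$ the type of $Z$, and let $h(n)$ be the maximum of $\omega$ on type $n$. If $h$ is finite on $T_k$, then it is a hive.
\end{lemma}
\begin{proof}
Choose a maximizer $X$ of type $n+2e_i$ and a maximizer $Y$ of type $n+e_j+e_l$, with $|X\setminus Y|$ as small as possible. By counting, there is $x\in(X\setminus Y)\cap E_i$. Take $y\in Y\setminus X$ with
\[
\omega(X-x+y)+\omega(Y+x-y)\ge\omega(X)+\omega(Y).
\]
If $y\in E_i$, the types are unchanged, so both new sets are maximizers. The pair $(X-x+y,\,Y)$ then contradicts minimality. Hence $y\in E_j\cup E_l$. The two new sets have types $n+e_i+e_j$ and $n+e_i+e_l$ in some order, which gives \eqref{eq:rhombus}.
\end{proof}

\section{One-Sided Price Change}
We first treat a price-change on $B$ alone. The idea is to offer each item of $B$ twice, once at its old price and once at its new price, and to let the agent take at most one of the two copies.

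\begin{lemma}\label{lem:oneside}
Let $A,B$ be disjoint $k$-sets and $\omega$ a real-valued valuated matroid of rank $k$ on $A\cup B$. Let $c\in\mathbb R^B$, let $c^\uparrow$ list its entries in increasing order, and put $\omega'(Z):=\omega(Z)-c(Z\cap B)$. Then
$\big(\sigma_{AB}(\omega),\,c^\uparrow;\,\sigma_{AB}(\omega')\big)$ is a Horn triple.
\end{lemma}
\begin{proof}
Let $B'$ be a disjoint copy of $B$. Let $\pi:A\cup B\cup B'\to A\cup B$ send each copy to its original and fix all other items. For a $k$-subset $Z$ of $A\cup B\cup B'$, define
\[
\widehat\omega(Z):=\begin{cases}\omega(\pi Z)-c(\pi(Z\cap B'))&\text{if $\pi$ is injective on $Z$,}\\-\infty&\text{otherwise.}\end{cases}
\]

We claim that $\widehat\omega$ is a valuated matroid. Let $Z,Z'$ have finite value and let $z\in Z\setminus Z'$. An exchange between $Z$ and $Z'$ does not alter the sum of their $c$-terms, so only the $\omega$-terms matter.

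\textbf{Case 1:} $\pi z\in\pi Z'$. Then $Z'$ contains the other copy $z'$ of the same item, and $z'\notin Z$ by injectivity. Exchanging $z$ and $z'$ leaves $\pi Z$ and $\pi Z'$ unchanged.

\textbf{Case 2:} $\pi z\notin\pi Z'$. The exchange property of $\omega$ gives a partner $y\in\pi Z'\setminus\pi Z$ for $\pi z$. Let $z'$ be the element of $Z'$ with $\pi z'=y$. Then $z'\notin Z$, and exchanging $z$ and $z'$ preserves injectivity and does not decrease the sum. This proves the claim.

Apply Lemma \ref{lem:hive} to $\widehat\omega$ with $(E_1,E_2,E_3)=(A,B,B')$. Every type $n\in T_k$ has a set of finite value, because $n_1\le|A|$ and $n_2+n_3\le|B|$. So $h$ is a hive. Its three sides are:
\begin{align*}
h(k-s,s,0)&=\max\{\omega(Z):|Z\cap B|=s\},\\
h(0,k-s,s)&=\omega(B)-(c^\uparrow_1+\dots+c^\uparrow_s),\\
h(k-s,0,s)&=\max\{\omega'(Z):|Z\cap B|=s\}.
\end{align*}
The middle line holds because a set of finite value that avoids $A$ projects onto $B$, and it is best to place the $s$ items with the smallest $c$ in $B'$. Thus $\partial_{12}h=\sigma_{AB}(\omega)$, $\partial_{23}h=c^\uparrow$ and $\partial_{13}h=\sigma_{AB}(\omega')$. Lemma \ref{lem:KT} completes the proof.
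\end{proof}

\begin{remark}
In particular, these loss sequences are weakly increasing. That fact is due to Murota \cite{Mur95}.
\end{remark}

\section{Spectral Demand-Flow Property (Main Result)}
\begin{theorem}\label{thm:main}
Every GS valuation has the SDF property.
\end{theorem}
\begin{proof}
Fix $P\ne Q$ and $p,q$. We change the prices on $B$ first and those on $A$ afterwards. By Lemma \ref{lem:lift}, $\omega_p$ is a real-valued valuated matroid, and hence so is
\[
\omega(Z):=\omega_p(Z)-\Delta(Z\cap B).
\]
Put $\gamma:=\sigma_{AB}(\omega)$. By Lemma \ref{lem:oneside}, there are Hermitian matrices $H_\alpha,H_b$ with spectra $\alpha,b$ whose sum has spectrum $\gamma$.

Next, $\omega_q(Z)=\omega(Z)-\Delta(Z\cap A)-\Delta(P\cap Q)$, and the last term is constant. Apply Lemma \ref{lem:oneside} to $\omega$ with the roles of $A$ and $B$ interchanged. Since $\sigma_{BA}(\omega)=\gamma^*$ and $\sigma_{BA}(\omega_q)=\beta$, we get Hermitian matrices $G,H_a,H_\beta$ with spectra $\gamma^*,a,\beta$ such that $G+H_a=H_\beta$.

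The matrices $-G$ and $H_\alpha+H_b$ have the same spectrum $\gamma$. After conjugating $G,H_a,H_\beta$ by one unitary matrix, we may assume that $-G=H_\alpha+H_b$. Then $H_a=H_b+H_\alpha+H_\beta$.
\end{proof}

To read the theorem as a statement about flow, pair the $i$-th lowest item of $A$ with the $i$-th lowest item of $B$. Call $d_i:=a_i-b_i$ the \textbf{descent} of this pair.

\begin{corollary}\label{cor:ineq}
Suppose $u$ has the SDF property. For all $P\ne Q$ and all $p,q$:

(a) For every $I\subseteq\{1,\dots,k\}$, $\ \sum_{i\in I}d_i\ge\sum_{s=1}^{|I|}(\alpha_s+\beta_s)$.

(b) For $i,r,s\ge1$ with $i+r+s-2\le k$, $\ a_{i+r+s-2}\ge b_i+\alpha_r+\beta_s$.

(c) If $u_p(P)\ge\max u_p-\varepsilon$ and $u_q(Q)\ge\max u_q-\delta$, then the total upward flow satisfies $\sum_i\max(0,-d_i)\le\varepsilon+\delta$.
\end{corollary}
\begin{proof}
Every Horn triple $(\lambda,\mu;\nu)$ satisfies the Lidskii--Wielandt and Weyl inequalities \cite[Section 1]{Ful}. For increasing spectra they read
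\[
\sum_{i\in I}\nu_i\ge\sum_{i\in I}\lambda_i+\sum_{s=1}^{|I|}\mu_s,\qquad \nu_{i+s-1}\ge\lambda_i+\mu_s .
\]
Let $\gamma$ be the spectrum of $H_b+H_\alpha$. Applying these inequalities to $(b,\alpha;\gamma)$ and then to $(\gamma,\beta;a)$ gives (a) and (b).

For (c), take $I=\{i:d_i<0\}$ in (a). We have $\sum_{s\le|I|}\alpha_s=u_p(P)-W_p(|I|)\ge-\varepsilon$, and likewise $\sum_{s\le|I|}\beta_s\ge-\delta$.
\end{proof}

The theorem of \cite{SHA} follows from the case $|I|=1$ alone.

\begin{corollary}\label{cor:ddf}
Suppose $u$ has the SDF property. If $P$ is a $p$-demand and $Q\ne P$ is a $q$-demand, then $d_i\ge\alpha_1+\beta_1\ge0$ for all $i$. DDF condition (a) holds whenever the $p$-demand is unique, and condition (b) holds whenever the $q$-demand is unique.
\end{corollary}
\begin{proof}
Optimality gives $\alpha_1,\beta_1\ge0$, so the first claim follows from Corollary \ref{cor:ineq}(a).

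Let $P$ be the unique $p$-demand, let $Q$ be any $q$-demand, and let $x$ be abandoned with $\Delta_x\le0$. Then $x\in P\setminus Q$, and uniqueness gives $\alpha_1>0$. So the partner $y\in B$ of $x$ has $\Delta_y<\Delta_x\le0$. Hence $y$ is not null. It lies in $Q\setminus P$, so it is discovered. Interchanging $p$ and $q$ gives the claim about (b).
\end{proof}

\section{Completeness of the Spectral Condition}
In this section we show that Theorem \ref{thm:main} lists all the restrictions that GS places on a flow-profile, even when the two bundles and the price-change are given in advance.

We build the valuation from a matrix over the field $\mathbb C((t))$ of formal Laurent series. Let $\ord$ denote the lowest exponent of a series, with $\ord0=+\infty$. Call a matrix \emph{unimodular} if it belongs to $GL_k(\mathbb C[[t]])$, and write $t^\lambda:=\diag(t^{\lambda_1},\dots,t^{\lambda_k})$. By the Smith normal form, every nonsingular $F$ equals $Ut^\lambda V$ with $U,V$ unimodular, for a unique weakly increasing integer list $\lambda=:\inv F$. The sum $\lambda_1+\dots+\lambda_s$ is the least order of an $s\times s$ minor of $F$.

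\begin{lemma}[{\cite[Theorems 1 and 7, and the comment after Theorem 8]{Ful}}]\label{lem:smith}
The Horn triples form a rational polyhedral cone. For every integer Horn triple $(\lambda,\mu;\nu)$ there are nonsingular matrices $F,G$ over $\mathbb C((t))$ with $\inv F=\lambda$, $\inv G=\mu$ and $\inv(FG)=\nu$.
\end{lemma}

\begin{lemma}\label{lem:realize}
Let $(a,b,\alpha,\beta)$ be spectral. Let $A=\{x_1,\dots,x_k\}$ and $B=\{y_1,\dots,y_k\}$ be disjoint, and put $\Delta_{x_i}:=a_i$ and $\Delta_{y_i}:=b_i$. There is a valuated matroid $\omega$ of rank $k$ on $A\cup B$, finite at $A$ and $B$, with $\sigma_{AB}(\omega)=\alpha$ and $\sigma_{BA}(\omega-\Delta)=\beta$.
\end{lemma}
\begin{proof}
Let $\gamma$ be the spectrum of $H_\alpha+H_b=H_a-H_\beta$. Then
\begin{equation}\label{eq:two}
(\alpha,b;\gamma)\quad\text{and}\quad(a^*,\gamma;\beta^*)\quad\text{are Horn triples.}
\end{equation}
We construct $\omega$ from any five lists that satisfy \eqref{eq:two}.

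\textbf{Case 1:} The five lists are integral. By Lemma \ref{lem:smith} there are matrices with
\begin{align*}
\inv F_1&=\alpha,&\inv G_1&=b,&\inv(F_1G_1)&=\gamma,\\
\inv F_2&=a^*,&\inv G_2&=\gamma,&\inv(F_2G_2)&=\beta^*.
\end{align*}
Since $\inv G_2=\inv(F_1G_1)$, we have $G_2=UF_1G_1V$ with $U,V$ unimodular. Hence $\inv(F_2UF_1G_1)=\beta^*$. Write $F_2U=U_2t^{-a}V_2$ and $G_1=U_1t^bV_1$ with $U_i,V_i$ unimodular, and put $F:=V_2F_1U_1$. Then
\[
\inv F=\alpha,\qquad \inv(t^{-a}Ft^b)=\beta^*.
\]
Index the rows of $F$ by $A$ and its columns by $B$, and define
\[
\omega(Z):=-\ord\det F[A\setminus Z,\,Z\cap B],
\]
where the empty determinant is $1$. Up to sign, these determinants are the maximal minors of the matrix $(\mathrm{Id}\mid F)$, so $\omega$ is a valuated matroid \cite{DW}. It is finite at $A$ and $B$. The sets of level $s$ correspond to the $s\times s$ minors of $F$, so $\sigma_{AB}(\omega)=\inv F=\alpha$. Moreover,
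\[
\omega(Z)-\Delta(Z)=-\ord\det\,(t^{-a}Ft^b)[A\setminus Z,\,Z\cap B]-\Delta(A).
\]
Hence $\sigma_{AB}(\omega-\Delta)=\beta^*$, that is, $\sigma_{BA}(\omega-\Delta)=\beta$.

\textbf{Case 2:} The lists are rational. Multiply them by a common denominator, apply Case 1, and divide $\omega$ by that denominator.

\textbf{Case 3:} The lists are real. Condition \eqref{eq:two} defines a rational polyhedral cone, so its rational points are dense in it. By Case 2, it suffices to show that the set of quadruples for which $\omega$ exists is closed.

Fix the family of sets on which $\omega$ is finite, a partner $z'$ for each instance $(Z,Z',z)$ of the exchange property, and a maximizer of $\omega$ and of $\omega-\Delta$ on each level. Given these choices, the requirements are finitely many linear equations and weak inequalities in $a,b,\alpha,\beta$ and the finite values of $\omega$. They define a polyhedron, whose projection to $(a,b,\alpha,\beta)$ is again a polyhedron. There are finitely many choices, and a finite union of polyhedra is closed.
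\end{proof}

\begin{theorem}\label{thm:tight}
Let $P\ne Q$ be bundles, let $\Delta\in\mathbb R^M$, and let $a,b$ be as in Definition \ref{def:profile}. For $\alpha,\beta\in\mathbb R^k$, the following are equivalent:

(i) The quadruple $(a,b,\alpha,\beta)$ is spectral.

(ii) It is the flow-profile of $(P,Q,p,q)$ for some GS valuation and some nonnegative price-vectors with $q-p=\Delta$.

\noindent
In (ii) one can also arrange that both $u_p$ and $u_q$ attain their maxima at intermediate bundles. Then $P$ is a $p$-demand if $\alpha_1\ge0$, and $Q$ is a $q$-demand if $\beta_1\ge0$.
\end{theorem}
\begin{proof}
Theorem \ref{thm:main} shows that (ii) implies (i). Assume (i) and take $\omega$ from Lemma \ref{lem:realize}. For $X\subseteq M$ and $L>0$, define
\[
g(X):=\max\{\omega(Z):[Z]=X\},\qquad f(X):=\max_{Y\subseteq M}\big(g(Y)-L|X\triangle Y|\big),
\]
with $\max\emptyset=-\infty$. Extended by $-\infty$ to sets of other sizes, $\omega$ is \mconc. The function $g$ arises from it by maximizing over the null items, and then adjoining items that are always present ($P\cap Q$) or always absent ($M\setminus(P\cup Q)$). By Lemma \ref{lem:standard}(c,d), both $g$ and $f$ are \mconc.

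The function $f$ is real-valued, and it changes by at most $L$ when one item is added. Therefore
\[
u(X):=f(X)-f(\emptyset)+L|X|
\]
is a weakly increasing GS valuation. Let $p_x:=L$ for all $x\in M$, and $q:=p+\Delta$. Up to a constant, $u_p=f$ and $u_q=f-\Delta$.

As $L\to\infty$, $f(X)$ eventually equals $g(X)$ if $g(X)$ is finite, and tends to $-\infty$ otherwise. Every level contains a bundle at which $g$ is finite. So, for large $L$, the prices are nonnegative, and the maxima of $f$ and $f-\Delta$, over any level or over all bundles, equal those of $g$ and $g-\Delta$. In particular, the global maxima are attained at intermediate bundles.

The level of $Z$ is determined by $[Z]$, and $\Delta([Z])=\Delta(Z)+\Delta(P\cap Q)$. Hence the level maxima of $g$ and $g-\Delta$ are, up to constants, those of $\omega$ and $\omega-\Delta$. So the flow-profile is $(a,b,\alpha,\beta)$. Finally, if $\alpha_1\ge0$ then all $\alpha_s\ge0$, so level $0$ is optimal at $p$ and $P$ is a $p$-demand. The same argument applies to $Q$.
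\end{proof}

\begin{remark}
Corollary \ref{cor:ineq}(c) is tight for all $P,Q,\Delta$. Take $H_a=\diag(a)$, $H_b=\diag(b)$, $H_\alpha=\diag(d)$ and $H_\beta=0$. For the agent given by Theorem \ref{thm:tight}, $Q$ is a $q$-demand, and $P$ falls short of the optimum at $p$ by exactly $\sum_i\max(0,-d_i)$.
\end{remark}

\section{From Downward Flow Back to Gross-Substitutes}
\begin{definition}
A valuation \textbf{passes} a direction $v\in\mathbb R^M$ if the DDF conditions hold for every pair $(p,q)$ such that $p\in\mathbb R^M$, $q=p+\tau v$ with $\tau>0$, and both the $p$-demand and the $q$-demand are unique.
\end{definition}

\begin{theorem}\label{thm:few}
Let $m\ge2$.

(a) There are $\lceil\log_3m\rceil+1$ directions such that a valuation passes all of them if and only if it is GS.

(b) Every set of fewer than $\lceil\log_3m\rceil$ directions is passed by some valuation that is not GS.
\end{theorem}

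We use the local test of \cite{RGP}: $u$ is GS if and only if it is submodular and, for all $S$ and distinct $x,y,z\notin S$, the function $w(T):=u(S\cup T)-u(S)$ satisfies
\begin{equation}\label{eq:rgp}
w(xy)+w(z)\le\max\{w(xz)+w(y),\ w(yz)+w(x)\}.
\end{equation}
Turning a local violation into a price-vector is a known technique \cite{PL,BEF}, and giving the items distinct codewords is the usual device of group testing.

\begin{proof}
(a) Let $\ell:=\lceil\log_3m\rceil$, and give the items distinct codewords in $\{-1,0,2\}^\ell$. Each of the $\ell$ coordinates defines a direction. Add the direction $(1,\dots,1)$. A GS valuation passes every direction, by Theorem \ref{thm:main} and Corollary \ref{cor:ddf}.

Suppose $u$ is not GS. In each case below we make the prices on $S$ so low, and the prices of the unnamed items outside $S$ so high, that every demand consists of $S$ and some of the named items.

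\textbf{Case 1:} $u$ is not submodular. Then $2\eta:=w(xy)-w(x)-w(y)>0$ for some $S$ and distinct $x,y\notin S$. Put $p_x:=w(x)+\eta$ and $p_y:=w(y)+\eta$. The $p$-demands are exactly $S$ and $S+x+y$. Choose a codeword direction $v$ with $v_x\ne v_y$, say $v_x<v_y$. Move the prices from $p-\varepsilon v$ to $p+\varepsilon v$ for a small $\varepsilon>0$.

If $v_y=2$, then $v_x+v_y>0$, and the unique demand changes from $S+x+y$ to $S$. Item $x$ is abandoned, $v_x\le0$, and nothing is discovered. Otherwise $(v_x,v_y)=(-1,0)$, and the unique demand changes from $S$ to $S+x+y$. Item $y$ is discovered, $v_y=0$, and nothing is abandoned. Either way a DDF condition fails.

\textbf{Case 2:} $u$ is submodular and \eqref{eq:rgp} fails for some $S,x,y,z$. Put $\kappa_{ij}:=w(i)+w(j)-w(ij)\ge0$. The failure means that some $\theta$ satisfies $\kappa_{xy}<\theta<\min(\kappa_{xz},\kappa_{yz})$. Let $\rho:=2\theta-\kappa_{xy}$, so that $\rho>\theta>0$. Price $x,y,z$ so that $w_p:=w-p$ has $w_p(x)=w_p(y)=\theta$ and $w_p(z)=\rho$. Then
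\[
w_p(xy)=\rho,\qquad w_p(xz)=\rho+\theta-\kappa_{xz}<\rho,\qquad w_p(yz)=\rho+\theta-\kappa_{yz}<\rho.
\]
By submodularity, $w_p(xyz)\le w_p(xz)+w_p(yz)-w_p(z)<\rho$. So the $p$-demands are exactly $S+x+y$ and $S+z$. Take $v=(1,\dots,1)$ and move from $p-\varepsilon v$ to $p+\varepsilon v$. The unique demand changes from $S+x+y$ to $S+z$. Item $z$ is discovered, its price rose, and no price rose more. So DDF condition (b) fails.

(b) With $\ell<\lceil\log_3m\rceil$ directions we have $3^\ell<m$. So there are two items $x,y$ whose entries have the same sign (positive, zero or negative) in every direction. Let $u(X):=1$ if $\{x,y\}\subseteq X$, and $u(X):=0$ otherwise. This valuation is not submodular, so it is not GS.

Consider a move along one of the directions, with unique demands at both ends. An item other than $x,y$ is bought exactly when its price is negative. The choice within $\{x,y\}$ depends only on the prices of $x$ and $y$. Denote it by $P$ before the move and by $Q$ after it. If the two prices are unchanged, then $P=Q$. If both rise, then supermodularity of $u$ gives
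\[
u_p(P\cup Q)-u_p(P)\ge u_p(Q)-u_p(P\cap Q)\ge u_q(Q)-u_q(P\cap Q)\ge0,
\]
so $Q\subseteq P$ by uniqueness. If both fall, then $P\subseteq Q$ by symmetry. Thus every abandoned item became strictly more expensive and every discovered item became strictly cheaper. The DDF conditions hold vacuously.
\end{proof}

By Corollary \ref{cor:ddf} and Theorem \ref{thm:few}(a), SDF implies GS. Together with Theorem \ref{thm:main}, this shows that \emph{a valuation is GS if and only if it has the SDF property}.

\section{Remark}
Theorem \ref{thm:main} is informative even for bundles that are far from optimal. Take $P=M$ and $Q=\emptyset$, and let
\[
\lambda_i(p):=\max_{|X|=i}u_p(X)-\max_{|X|=i-1}u_p(X).
\]
For a GS agent, this is the largest uniform per-item surcharge at which some demand still has at least $i$ items. Here $b=0$, $\alpha_s=\lambda_{m-s+1}(p)$ and $\beta_s=-\lambda_s(q)$. So for any \emph{two} price-vectors there is a Hermitian matrix $\Lambda$ such that $\Lambda-\diag(p)$ has the eigenvalues $\lambda_i(p)$ and $\Lambda-\diag(q)$ has the eigenvalues $\lambda_i(q)$.

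One matrix cannot always serve \emph{three} price-vectors. Take two items, let every nonempty bundle be worth $1$, and consider the prices $(\tau,-\tau)$ for $\tau=-1,0,1$. The values of $(\lambda_1-\lambda_2)^2$ are $9,1,9$, whose second difference is $16$. For $\Lambda-\diag(\tau,-\tau)$, the squared gap between the eigenvalues is $(\Lambda_{11}-\Lambda_{22}-2\tau)^2+4|\Lambda_{12}|^2$, whose second difference is $8$. We do not characterize the joint flow-profiles of three or more price-vectors.

\end{document}
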